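# MINIMAX ESTIMATION FOR PERSISTENT INFINITE DIMENSIONAL VECTOR AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ values of a $p$-dimensional vector autoregression with sub-Gaussian innovations. The parameter matrices and the unknown, well conditioned innovation covariance have row and column tails of order $t^{-\alpha}$. The process is stationary or starts from zero, and weak dependence in time is replaced by a bound $\kappa\ge2$ on the marginal variances. Suppose $p\ge n^2$ and $\log p=o(n)$. For every $\alpha>0$, the threshold for uniformly consistent estimation of the parameters in operator norm is $\kappa=n^{2\alpha+1}$, up to logarithmic factors. For $\alpha\ge1$ and every $\kappa$, the minimax rate is
$$n^{-\frac{\alpha}{2\alpha+1}}+\sqrt{\frac{\log p}{n}}+\min\Big\{1,\Big(\frac{\kappa}{n^{2\alpha+1}}\Big)^{\frac{\alpha}{2\alpha^2+2\alpha+1}}\Big\},$$
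up to powers of $\log n$ in the last term. For $\alpha<1$ this rate is attained for all $\kappa$, and is shown to be optimal outside an explicit intermediate range. The lower bounds hold already for causal stationary Gaussian processes of order one.

**Key words and phrases.** High-dimensional data, IVAR, parameter matrix, bandable matrix, causality, unit root, minimax rate, operator norm.

**AMS 2020 Subject Classifications.** Primary 62M10, 62C20; Secondary 62H12.

## 1 Introduction

An infinite dimensional vector autoregressive (IVAR) model has far more parameters than observations. [Bhattacharjee and Bose, 2014] showed that it can still be estimated when dependence is weak in two directions. Their *spatial lag criterion* makes the matrices decay polynomially away from the diagonal. Their *time lag criterion* makes the impulse responses decay uniformly in the dimension. Under both, they obtained the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ of [Bickel and Levina, 2008].

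Many economic and spatial series violate the second criterion. We ask how much persistence in time a given decay in space can compensate for.

Later work avoids this trade-off in one of two ways. The first is to assume stability. Examples are [Basu and Michailidis, 2015] for sparse matrices, and [Guo et al., 2016] and [Wang and Tsay, 2023] for banded ones. The second is to allow unit roots but fit the model exactly. [Simchowitz et al., 2018] do so for unrestricted matrices with $n\ge p$, and [Zheng and Cheng, 2021] under exact linear restrictions such as banding. When the matrices are only approximately banded and $p>n$, distant variables must be omitted or shrunk. Their coefficients are small, but persistence can make the variables themselves very large.

We measure persistence by the largest marginal variance $\kappa$, and find three regimes up to logarithmic factors. Let $p\ge n^2$ and $\log p=o(n)$, and let the innovations be sub-Gaussian with unknown covariance.

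* If $\kappa\le n^{2\alpha(\alpha+1)/(2\alpha+1)}$, persistence costs nothing. The minimax rate equals that of [Cai et al., 2010] for a covariance matrix from an i.i.d. sample.
* Between this value and $n^{2\alpha+1}$, a new term appears, with exponent $\alpha/(2\alpha^2+2\alpha+1)$. We prove that it is sharp throughout when $\alpha\ge1$, and on the upper part of the range when $\alpha<1$.
* Beyond $n^{2\alpha+1}$, no estimator is uniformly consistent, even for causal stationary Gaussian processes.

The new term balances three errors. Banding at width $k$ costs $k^{-\alpha}$. Fitting $m$ regressors costs $m/n$. Omitting the others costs $k\kappa m^{-2\alpha-1}$. The second error resembles the bias studied by [Mikusheva and Sølvsten, 2023], who remove it when feedback lasts finitely many periods. Our lower bound shows that here no estimator improves on the balance. We construct two systems whose parameters differ by about $m/n$, but whose spectra essentially differ at only $m$ Fourier frequencies. Weak links to distant persistent variables then conceal those frequencies.

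Sections 2 and 3 describe the model and the parameter space. Section 4 gives the estimator and the theorems. Section 5 contains the proofs.

## 2 Infinite dimensional vector autoregressive process

We observe $X_1,\dots,X_n\in\mathbb R^p$ from
$$X_t=\sum_{l\ge1}A_lX_{t-l}+\varepsilon_t,\qquad t\ge1, \tag{2.1}$$
where $\{\varepsilon_t\}_{t\in\mathbb Z}$ are i.i.d. with mean $0$ and covariance $\Sigma$. The *parameter matrices* $A_l$ determine the *coefficient matrices* $\psi_0=I$ and $\psi_j=\sum_{l=1}^jA_l\psi_{j-l}$. We allow either of two solutions.

**(S)** $\sum_j\|\psi_j\|_2^2<\infty$ and $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ for all $t\in\mathbb Z$.

**(Z)** $X_t=0$ for $t\le0$, so that $X_t=\sum_{j<t}\psi_j\varepsilon_{t-j}$.

**Example 2.1.** The IVAR(1) process has $A_1=A$ and $A_l=0$ for $l>1$. It is *causal* if all eigenvalues of $A$ lie in the open unit disc, and then (S) is available. Case (Z) allows unit roots.

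Iterating (2.1) gives, for $h\ge0$,
$$X_{t+h}=\sum_{l\ge1}\Phi_{h,l}X_{t-l}+\sum_{j=0}^h\psi_j\varepsilon_{t+h-j},\qquad \Phi_{h,l}=\sum_{j=0}^h\psi_jA_{l+h-j}. \tag{2.2}$$
The second sum is the forecast error, and its covariance with $\varepsilon_t$ is $\psi_h\Sigma$. We shall band estimates of these covariances. Unlike the autocovariances of $X_t$, they stay bounded however persistent the process is.

## 3 Classes: spatial decay and persistence

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For a matrix $M$, let $\|M\|_2$ and $\|M\|_F$ be the operator and Frobenius norms, and put
$$\|M\|_{(1,1)}=\max_j\sum_i|m_{ij}|,\qquad T(M,t)=\max_j\sum_{i:|i-j|>t}|m_{ij}|,$$
$$\|M\|_{[\alpha]}=\max_{M_0\in\{M,M'\}}\max\Big\{\|M_0\|_{(1,1)},\ \sup_{t\ge1}t^\alpha T(M_0,t)\Big\}.$$
Recall that $\|M\|_2^2\le\|M\|_{(1,1)}\|M'\|_{(1,1)}$. Lemma 6.1 of [Bhattacharjee and Bose, 2014] gives $T(AB,2t)\le\|A\|_{(1,1)}T(B,t)+\|B\|_{(1,1)}T(A,t)$. Hence
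$$\|M\|_2\le\|M\|_{[\alpha]},\qquad \|AB\|_{[\alpha]}\le2^{\alpha+1}\|A\|_{[\alpha]}\|B\|_{[\alpha]}. \tag{3.1}$$

Fix $\alpha>0$, $C_0\ge3$ and $0<\rho<1$. For $\kappa\ge2$, which may depend on $n$, let $\mathcal V(\alpha,\kappa)$ be the class of processes of type (S) or (Z) that satisfy the following.

(i) **Spatial lag criterion:** $\|A_l\|_{[\alpha]}\le C_0\rho^{l-1}$ for all $l$, and $\|\Sigma\|_{[\alpha]}\le C_0$.

(ii) **Innovation criterion:** $\lambda_{\min}(\Sigma)\ge1/C_0$, and $Ee^{u'\varepsilon_t}\le e^{C_0|u|^2}$ for all $u$.

(iii) **Persistence criterion:** $\max_i\operatorname{Var}(X_{n,i})\le\kappa$.

The factor $\rho^{l-1}$ is only there to admit infinite order. It implies no decay of $\psi_j$. Let $\mathcal V_0(\alpha,\kappa)$ be the subclass of causal stationary Gaussian IVAR(1) processes. Define
$$\gamma=\frac{\alpha}{2\alpha^2+2\alpha+1},\qquad \epsilon_n=n^{-\frac\alpha{2\alpha+1}}+\sqrt{\frac{\log p}n},\qquad w_n=\min\Big\{1,\Big(\frac\kappa{n^{2\alpha+1}}\Big)^\gamma\Big\}.$$

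## 4 Main results

Fix an integer $r\ge1$. Positive constants $c,C$ depend only on $\alpha,C_0,\rho,r$, and may change from line to line. Let $B$ be a sufficiently large constant of this kind, and put
$$\delta_n=\max\Big\{n^{-\frac\alpha{2\alpha+1}},\Big(\frac{\kappa(\log n)^{4\alpha+3}}{n^{2\alpha+1}}\Big)^\gamma\Big\},\quad k_n=\lceil\delta_n^{-1/\alpha}\rceil,\quad m_n=\Big\lceil\frac{n\delta_n}{\log^2n}\Big\rceil,\quad q_n=\lceil B\log n\rceil.$$

Split $\{1,\dots,p\}$ into consecutive blocks of length $k_n$, the last possibly shorter. A *window* $H$ is the union of two adjacent blocks, or the whole set if there is only one block. For each window we use the $n'=n-r-q_n$ times $q_n<t\le n-r$, and regress directly at each horizon, as in [Jordà, 2005].

1. Let $Y$ have rows $(X_{t,H}',\dots,X_{t+r,H}')$. Let $Z$ have the columns $(X_{t-l,i})_t$, indexed by
$$\mathcal N=\{(i,l):\operatorname{dist}(i,H)\le n^B,\ 1\le l\le q_n\}.$$
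Call $(i,l)$ *far* if $\operatorname{dist}(i,H)>m_n$, and *near* otherwise.

2. Take a $1/4$-net of the unit sphere of $\mathbb R^{(r+1)|H|}$ with at most $9^{(r+1)|H|}$ points. For $v$ in the net, put
$$\hat c(v)=\frac1{n'}\min_{\theta\in\mathcal D}|Yv-Z\theta|^2,\qquad \mathcal D=\{\theta:|\theta|_1\le B\sqrt{k_n},\ |\theta_{\rm far}|_1\le B\sqrt{k_n}\,m_n^{-\alpha}\}.$$

3. Let $\hat V_H$ be a symmetric matrix minimizing $\max_v|v'\hat V_Hv-\hat c(v)|$. Partition it by the horizons $0,\dots,r$. Its $(h,0)$ part estimates $(\psi_h\Sigma)_{H,H}$.

Form a block tridiagonal matrix $\hat C_h$ by reading each block from the $(h,0)$ part for a window containing it. Finally, set
$$\hat\Sigma=\hat C_0,\qquad \hat\psi_h=\hat C_h\hat C_0^{-1},\qquad \hat A_h=\hat\psi_h-\sum_{l=1}^{h-1}\hat A_l\hat\psi_{h-l},$$
with a generalized inverse if necessary.

**Theorem 4.1.** *Let $\alpha>0$ and $\delta_n+\sqrt{n^{-1}\log p}\le c$. For every process in $\mathcal V(\alpha,\kappa)$, with probability at least $1-(np)^{-1}$,*
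$$\|\hat\Sigma-\Sigma\|_2+\sum_{h=1}^r\big(\|\hat A_h-A_h\|_2+\|\hat\psi_h-\psi_h\|_2\big)\le C\Big(\delta_n+\sqrt{\frac{\log p}n}\Big).$$

The next theorem shows that this cannot be substantially improved. Put
$$\gamma_0=\min\Big\{\frac\alpha{2\alpha+1},\frac{\alpha^2}{\alpha^2+\alpha+1}\Big\}.$$
Thus $\gamma_0=\alpha/(2\alpha+1)$ exactly when $\alpha\ge1$.

**Theorem 4.2.** *Let $\alpha>0$ and $n^2\le p\le e^n$, with $n$ sufficiently large. Then*
$$\inf_{\hat A}\sup_{\mathcal V_0(\alpha,\kappa)}P\big(\|\hat A-A\|_2\ge t\big)\ge\tfrac13$$
*in each of the following cases:*

*(i) $t=c\,\epsilon_n$;*

*(ii) $t=w_n(\log n)^{-C}$, provided $w_n\ge n^{-\gamma_0}$;*

*(iii) $t=1/8$, provided $\kappa\ge n^{2\alpha+1}(\log n)^C$.*

*The same bounds hold for estimating $\Sigma$.*

Let $\mathcal R_n$ be the infimum of those $t$ for which some estimator satisfies $\sup P(\|\hat A_1-A_1\|_2>t)\le1/4$. The supremum may be over either $\mathcal V(\alpha,\kappa)$ or $\mathcal V_0(\alpha,\kappa)$, and $A_1$ may be replaced by $\Sigma$.

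**Theorem 4.3.** *Suppose $p\ge n^2$ and $\log p=o(n)$. The following hold as $n\to\infty$.*

*(i) For every $\alpha>0$, $\mathcal R_n\to0$ if $\kappa=o\big(n^{2\alpha+1}(\log n)^{-4\alpha-3}\big)$, whereas $\mathcal R_n\ge1/8$ if $\kappa\ge n^{2\alpha+1}(\log n)^C$.*

*(ii) For every $\alpha>0$, $\mathcal R_n\asymp\epsilon_n$ if $\kappa\le n^{2\alpha(\alpha+1)/(2\alpha+1)}(\log n)^{-4\alpha-3}$.*

*(iii) For $\alpha\ge1$ and every $\kappa\ge2$,*
$$c\big(\epsilon_n+w_n(\log n)^{-C}\big)\le\mathcal R_n\le C\big(\epsilon_n+w_n\log^2n\big).$$
*For $\alpha<1$ the upper bound always holds, and the lower bound holds whenever $w_n\notin(n^{-\alpha/(2\alpha+1)},n^{-\gamma_0})$.*

**Remark 4.1.** For IVAR(1), [Bhattacharjee and Bose, 2014] assume $\max(\|A\|_{(1,1)},\|A'\|_{(1,1)})<1-\delta$ with $\delta$ fixed. Under criteria (i) and (ii) this gives criterion (iii) with $\kappa=C_0/\delta$. Theorem 4.1 then improves their rate to $\epsilon_n$, even when $\delta$ is as small as $n^{-2\alpha(\alpha+1)/(2\alpha+1)}(\log n)^{4\alpha+3}$. Our tail assumption on $\varepsilon_t$ is stronger than theirs.

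**Remark 4.2.** Consider case (Z) under criteria (i) and (ii), with $\log p=o(n)$. An IVAR(1) process with $\|A\|_2\le1$ has $\kappa=C_0n$, whatever its number of unit roots. It is therefore estimated consistently for all $\alpha>0$, and at the rate $\epsilon_n$ for $\alpha>1/\sqrt2$. Consistency survives even growth $\|\psi_j\|_2\le C(1+j)^b$ with $0\le b<\alpha$, since then $\kappa=O(n^{2b+1})$.

**Remark 4.3.** The estimator uses $\alpha$ and $\kappa$, and its net is exponentially large in $k_n$. We make no claim of adaptivity or of polynomial running time. Parts (ii) and (iii) of Theorem 4.2 use the fact that $\Sigma$ is unknown. The range excluded in Theorem 4.3(iii) for $\alpha<1$ remains open.

## 5 Proofs

The inequality of [Hsu et al., 2012] states that if $Ee^{u'\xi}\le e^{|u|^2/2}$ for all $u$, and $G\succeq0$, then
$$P\big(\xi'G\xi>\operatorname{tr}G+2\sqrt y\|G\|_F+2y\|G\|_2\big)\le e^{-y}.$$
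Apply it to a multiple of the vectors $\Sigma^{-1/2}\varepsilon_t$, and pass to $L^2$ limits. Every random vector $U$ that is linear in the innovations then satisfies
$$P\big(|U|^2>C(\operatorname{tr}\operatorname{Cov}U+y\|\operatorname{Cov}U\|_2)\big)\le e^{-y}. \tag{5.1}$$

The first two lemmas are for Theorem 4.1. Its hypothesis forces $n$ to be large and $\kappa\le n^{2\alpha+1}$. Fix a window $H$ and a net point $v$. For a large constant $C_1$, put
$$x=C_1(k_n+\log(np)),\qquad s=\lceil m_n\log n+x/\log n\rceil.$$
Then $x,s\le n$, $k_n\le m_n$ and $\log|\mathcal N|\le C\log n$. There are at most $Cs$ near indices.

The longest column of $Z$ may be much longer than $\sqrt{n\kappa}$. We first show that the excess lies in the span of a few columns. The selection uses the maximal volume principle of [Goreinov and Tyrtyshnikov, 2001].

**Lemma 5.1.** *Let $\Lambda=Cn\kappa\log^2n$. With probability at least $1-3e^{-x}$, all columns satisfy $|Z_j|^2\le Cn^2\kappa$, and there is a set $S_0\subset\mathcal N$ with $|S_0|<s$ such that*
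$$Z_j=Z_{S_0}\beta_j+Z_j^\perp,\qquad |\beta_j|_\infty\le1,\qquad |Z_j^\perp|^2\le\Lambda\qquad\text{for all }j\in\mathcal N.$$

*Proof.* The bound on $|Z_j|$ follows from (5.1) and a union bound.

Fix $S\subset\mathcal N$ with $|S|=s$. In case (S), the rows of $Z_S$ form a stationary process. Its spectral density satisfies $f\preceq(\operatorname{tr}f)I$. Therefore
$$\operatorname{Cov}(\operatorname{vec}Z_S)\preceq I_s\otimes G,\qquad \operatorname{tr}G\le sn\kappa, \tag{5.2}$$
where $G$ is the Toeplitz matrix with symbol $\operatorname{tr}f$. In case (Z), consider the stationary process $\sum_{j<n}\psi_j\varepsilon_{t-j}$. Its marginal variances are at most $\kappa$, and on $1\le t\le n$ it is $X_t$ plus an independent process. So (5.2) holds in this case too.

Let $s'=\lfloor s/\log n\rfloor$, and let $\Pi$ project orthogonally off the $s'$ leading eigenvectors of $G$. Then $\|\Pi G\Pi\|_2\le n\kappa\log n$. Use (5.1) with $y=x+s\log|\mathcal N|\le Cs\log n$. With probability at least $1-2e^{-x}$, simultaneously for all such $S$,
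$$\|\Pi Z_S\|_F^2\le Csn\kappa\log^2n,\qquad \|Z_S\|_F^2\le Cs^2n\kappa\log n.$$
The matrix $Z_S-\Pi Z_S$ has rank at most $s'$. So the squared singular values of $Z_S$ after the first $s'$ sum to at most $\|\Pi Z_S\|_F^2$. The arithmetic-geometric mean inequality and $s^{2s'}\le e^{2s}$ give
$$\det(Z_S'Z_S)\le(Cs^2n\kappa\log n)^{s'}(Cn\kappa\log^2n)^{s-s'}<\Lambda^s,$$
if the constant in $\Lambda$ is large enough.

Let $S_0$ maximize $\det(Z_S'Z_S)/\Lambda^{|S|}$ over $|S|\le s$. The empty set has value $1$, so $|S_0|<s$ and $Z_{S_0}$ has independent columns. Let $Z_{S_0}\beta_j$ be the projection of $Z_j$ on their span. Adding $j$ to $S_0$ multiplies the determinant by $|Z_j^\perp|^2$. Exchanging $i\in S_0$ for $j$ multiplies it by at least $\beta_{j,i}^2$. Maximality gives both bounds. $\square$

Let $U_t$ stack the forecast errors in (2.2) for $h=0,\dots,r$, restricted to $H$. Put $V_H=\operatorname{Cov}U_t$, $u=(v'U_t)_t$, and $\Omega(z)=2u'z-|z|^2$.

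**Lemma 5.2.** *With probability at least $1-Ce^{-x}$,*
$$\sup_{\Delta\in2\mathcal D}\Omega(Z\Delta)\le C\big(s\log n+k_nm_n^{-2\alpha}\Lambda/s\big).$$

*Proof.* First fix any $\Delta$, and put $z=Z\Delta$. Then $z_t$ depends on innovations before time $t$, while $u_t$ is sub-Gaussian and depends on $\varepsilon_t,\dots,\varepsilon_{t+r}$. Along each residue class modulo $r+1$, the process $\exp\{c\sum(2u_tz_t-z_t^2)\}$ is a supermartingale. Hence $P(\Omega(Z\Delta)>Cy)\le(r+1)e^{-y}$.

Let $\mathcal G$ consist of the vectors with at most $Cs$ nonzero entries, all in $n^{-\alpha-2}\mathbb Z\cap[-n,n]$. Since $\log|\mathcal G|+x\le Cs\log n$,
$$\max_{\Delta\in\mathcal G}\Omega(Z\Delta)\le Cs\log n$$
with probability at least $1-Ce^{-x}$. Fix data for which this and Lemma 5.1 hold.

We now use Maurey's sampling argument ([Pisier, 1981]). For $\Delta\in2\mathcal D$, write
$$Z\Delta=Z\Delta_{\rm near}+Z_{S_0}\sum_{j\ \rm far}\Delta_j\beta_j+\sum_{j\ \rm far}\Delta_jZ_j^\perp.$$
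If $\Delta_{\rm far}\ne0$, draw far indices $j_1,\dots,j_s$ independently, with probabilities proportional to $|\Delta_j|$. Replace the last sum by
$$s^{-1}|\Delta_{\rm far}|_1\sum_{i=1}^s\operatorname{sgn}(\Delta_{j_i})Z_{j_i}^\perp.$$
This is unbiased, with total variance at most $|\Delta_{\rm far}|_1^2\Lambda/s$.

The result is a combination of at most $Cs$ columns of $Z$, with coefficients at most $C\sqrt{k_n}$. Round these independently and without bias to the grid, obtaining $\tilde\Delta\in\mathcal G$. Rounding adds variance at most $Csn^{-2\alpha-4}n^2\kappa\le C$. Writing $E^*$ for expectation over these draws,
$$\Omega(Z\Delta)=E^*\Omega(Z\tilde\Delta)+E^*|Z\tilde\Delta-Z\Delta|^2.$$
The lemma follows. $\square$

The remaining lemmas are for Theorem 4.2. Assume $w_n\ge n^{-\gamma_0}$. The classes increase with $\kappa$, so for part (ii) we may also assume $\kappa\le n^{2\alpha+1}$. Put
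$$m_0=nw_n,\qquad k=\lceil w_n^{-1/\alpha}\rceil,\qquad \nu=\frac{\alpha^2}{4\alpha+2}.$$
Let $K=2^J$, $J\ge0$, be the least power of two with $K\ge m_0n/\kappa$.

**Lemma 5.3.** *(i) We have $m_0^{2\alpha+2}\le nk\kappa$, $\ m_0\ge n^{\frac{\alpha+1}{2\alpha+1}}$, $\ k\le2n^{\frac1{2\alpha+1}}$, and $\kappa\ge m_0^{1+\alpha}\ge n^{1+2\nu}$.*

*(ii) If $K>1$, then $m_0^\alpha K^{\max(1,\alpha)}\le Cn$. In all cases $(Km_0)^\alpha\le C\kappa$, and $K\le n$ for large $n$.*

*Proof.* We have $\kappa=n^{2\alpha+1}w_n^{2\alpha+2+1/\alpha}$ and $w_n\ge n^{-\alpha/(2\alpha+1)}$. These give the first three bounds, and also $\kappa\ge m_0^{2\alpha}$. For $\alpha<1$, we have $\kappa/m_0^{1+\alpha}=n^\alpha w_n^{\alpha+1+1/\alpha}\ge1$ by the choice of $\gamma_0$. This proves (i).

If $K>1$, then $K\le2m_0n/\kappa$. For $\alpha<1$ this gives $m_0^\alpha K\le2n$. For $\alpha\ge1$ it gives $Km_0\le2nm_0^{2-2\alpha}\le2n^{2-\alpha}$, and $\alpha(2-\alpha)\le1$. The last two claims now follow from (i). $\square$

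For a large constant $C_*$, set
$$w=w_n(\log n)^{-C_*},\qquad m=nw,\qquad L=\lceil\log^2n\rceil,\qquad R=L^6.$$
From now on, $x\lesssim y$ means $x\le(\log n)^Cy$ for large $n$, with $C$ *independent of $C_*$*. In particular, any quantity $\lesssim m/m_0$ tends to zero once $C_*$ is large. Let $a$ be the least integer with $4^a\ge mn^\nu$, and put $d=a+L$.

The next lemma constructs two small systems whose parameters differ by about $w$, and whose spectra nearly agree outside a band of width $8w$. It uses the classical link between Riccati equations and spectral factorization ([Anderson and Moore, 1990]). We normalize spectral densities as $f(\omega)=\sum_h\Gamma_he^{-\mathrm ih\omega}$, where $\Gamma_h$ is the autocovariance at lag $h$.

**Lemma 5.4.** *There are $d\times d$ matrices $F_\sigma,\Sigma_\sigma$, $\sigma=0,1$, with $\Sigma_0=I$ and $I/2\preceq\Sigma_1\preceq I$, such that the following hold.*

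*(i) $F_0$ is bidiagonal and $\|F_0\|_{[\alpha]}\le2$. Both $F_1-F_0$ and $\Sigma_1-\Sigma_0$ have absolute row and column sums $\lesssim w$, and operator norm $\gtrsim w$.*

*(ii) $\|F_\sigma^j\|_2\lesssim2^a(1-w/(2d))^j$, uniformly in $j\ge0$.*

*(iii) The spectral densities of the IVAR(1) processes with parameters $(F_\sigma,\Sigma_\sigma)$ satisfy $f_0-f_1=gg^*$ for a vector function $g$. Moreover $|(I-F_\sigma e^{-\mathrm i\omega})g(\omega)|^2\le\phi(\omega)$, where $\phi\le1$ and*
$$\phi(\omega)\le4^{-L}+4L\,4^{-a}w^2/\omega^2\qquad\text{for }4w\le|\omega|\le\pi.$$

*Proof.* Let $e_i$ be the unit vectors, with $e_{d+1}=0$. Define $Qe_i=e_{i+1}$ for $i\le a$, and $Qe_i=(1-w)e_i+we_{i+1}$ for $i>a$. Thus $Q$ describes a particle that takes $a$ deterministic steps, passes through $L$ geometric waiting stages, and exits. Put
$$D_i=2^{-\min(i,a)},\quad D=\operatorname{diag}(D_i),\quad \eta^2=\frac1{6d},\quad F_0=D^{-1}QD,\quad b=\eta wDe_d.$$
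Then $\|F_0\|_{[\alpha]}\le2$ and $\sum_iD_i^2\le1$. Also $b'F_0^je_i=\eta D_ip_i(j)$, where $p_i(j)\le w$ is the probability that a particle started at $i$ exits at step $j+1$. Hence
$$\phi(\omega):=b'f_0(\omega)b=\eta^2\sum_iD_i^2\,\Big|\frac w{1-(1-w)e^{-\mathrm i\omega}}\Big|^{2\min(L,\,d+1-i)}.$$
The modulus is at most $\min(1,2w/|\omega|)$. This gives the stated bounds on $\phi$.

Let $\bar P=\sum_j(F_0')^jbb'F_0^j$. Then $\bar P_{ii}\le\eta^2wD_i^2$. The exit time from state $1$ has mean at most $d/w$, so $p_1$ puts mass at least $1/2$ on at most $2d/w$ points. By Cauchy–Schwarz, $\bar P_{11}\ge\eta^2w/(32d)$.

Define $P_0=0$ and $P_{j+1}=bb'+F_0'P_j(I+P_j)^{-1}F_0$. Dynamic programming gives
$$z'P_jz=\min_u\Big\{\sum_{t=0}^{j-1}(b'z_t)^2+\sum_{t\ge1}|u_t|^2\Big\},\qquad z_0=z,\quad z_t=F_0z_{t-1}+u_t.$$
So $P_j$ increases, and taking $u=0$ shows that $P_j\preceq\bar P$. Since $\phi\le1$, the contribution of $u$ to the sequence $(b'z_t)$ has squared norm at most $\sum|u_t|^2$. The minimum is therefore at least half the value at $u=0$. The limit $P$ thus satisfies
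$$\bar P/2\preceq P\preceq\bar P\preceq I,\qquad P=bb'+F_0'NF_0,\qquad N:=P(I+P)^{-1}. \tag{5.3}$$
Set $\Sigma_1=I-N$ and $F_1=(I-N)F_0$.

Since $0\preceq N\preceq\bar P$, we have $|N_{il}|\le\eta^2wD_iD_l$. This gives the upper bounds in (i). The lower bounds follow from $N\succeq P/2$ and from $P_{11}=e_1'F_0'NF_0e_1\le2\|NF_0\|_2$.

For (ii), note that $DF_1D^{-1}=(I-DND^{-1})Q$ and $\|DND^{-1}\|_{(1,1)}\le\eta^2w$. Conjugate once more by $\operatorname{diag}((1-1/d)^i)$, whose condition number is less than $3$. The $(1,1)$ norm of $Q$ becomes at most $1-w/d$, and that of $I-DND^{-1}$ at most $1+w/(2d)$. This proves (ii) for both values of $\sigma$.

Finally, $\Sigma_1^{-1}F_1=F_0$, and (5.3) gives $\Sigma_1^{-1}+F_1'\Sigma_1^{-1}F_1=I+F_0'F_0+bb'$. Hence $f_1^{-1}=f_0^{-1}+bb'$. By the Sherman–Morrison formula, $f_0-f_1=gg^*$ with $g=f_0b/\sqrt{1+\phi}$. We have $g^*f_0^{-1}g=\phi/(1+\phi)$ and $g^*f_1^{-1}g=\phi$. As $\Sigma_\sigma\preceq I$, (iii) follows. $\square$

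We next build persistent variables that are nearly exact sinusoids over the sample. A single autoregressive coordinate can drift too much, so we tie $K$ of them together by weak links.

Let $M\lesssim m_0$ be a positive integer. In $\mathbb C^K$, let $\Pi_l$ be the orthogonal projection onto the vectors that are supported on the first $2^l$ coordinates and have sum zero. For a small constant $c_0$, put
$$\mathcal L=c_0\sum_{l=1}^J(2^lM)^{-\alpha}\Pi_l\preceq I.$$
An *oscillator* of frequency $\omega$ and level $\tau\in[1,3]$ is the stationary solution of
$$O_t=e^{\mathrm i\omega}\big(I-\mathcal L-\varsigma K^{-1}\mathbf 1\mathbf 1'\big)O_{t-1}+\text{noise},$$
where all real and imaginary parts of the noise are independent $N(0,1)$. The average $\zeta_t$ of its coordinates is an autoregression with coefficient $e^{\mathrm i\omega}(1-\varsigma)$ and noise variance $2/K$. Choose $\varsigma\in(0,1)$ so that $E|\zeta_t|^2=\tau\kappa/4$. Then
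$$\varsigma E|\zeta_t|^2\le2/K,\qquad \varsigma\le8/(K\kappa). \tag{5.4}$$
The process $O_t-\zeta_t\mathbf 1$ is independent of $\zeta$, and its law does not involve $\tau$.

**Lemma 5.5.** *Each real coordinate of an oscillator has variance at most $3\kappa/8+C(KM)^\alpha$. For $|t|\le n+1$,*
$$E|O_{t,1}-e^{\mathrm i\omega t}\zeta_0|^2\lesssim n/K.$$

*Proof.* By (5.4), $E|\zeta_t-e^{\mathrm i\omega t}\zeta_0|^2\le4|t|/K$. This settles the case $K=1$.

For $K>1$, the covariance of $O_t-\zeta_t\mathbf 1$ is $2(2\mathcal L-\mathcal L^2)^+\preceq2\mathcal L^+$, where $+$ denotes the pseudoinverse. Since $\mathcal L\succeq c_0(KM)^{-\alpha}\Pi_J$, the first claim follows.

For real $z\perp\mathbf 1$, let $\bar z_l$ be the average of its first $2^l$ entries. Then $z_1=\sum_{l=1}^J(\bar z_{l-1}-\bar z_l)$ and $2^{l-1}(\bar z_{l-1}-\bar z_l)^2\le z'\Pi_lz$. By Cauchy–Schwarz and Lemma 5.3(ii),
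$$e_1'\mathcal L^+e_1=\sup_{z\perp\mathbf 1}\frac{z_1^2}{z'\mathcal Lz}\le C\sum_{l=1}^J2^{-l}(2^lM)^\alpha\lesssim m_0^\alpha K^{\max(1,\alpha)-1}\le \frac{Cn}K.\qquad\square$$

Let $W_t^\sigma=\sum_{j\ge0}F_\sigma^j\varepsilon_{t-j}$, with independent $\varepsilon_t\sim N(0,\Sigma_\sigma)$.

**Lemma 5.6.** *Let $h,\bar h$ be processes with $\sup_tE|h_t-\bar h_t|^2\le n^C$. Let $\mathcal Z$ be a random element such that $(h,\bar h,\mathcal Z)$ is independent of $\varepsilon$. Replacing $h$ by $\bar h$ changes the law of*
$$\Big(\mathcal Z,\ \big(W_t^\sigma+\textstyle\sum_{j\ge0}F_\sigma^jh_{t-j}\big)_{t=1}^n\Big)$$
*by at most $C\big(\sum_{|t|\le n}E|h_t-\bar h_t|^2\big)^{1/2}+o(1)$ in total variation.*

*Proof.* Condition on $(h,\bar h,\mathcal Z)$. The replacement is equivalent to shifting $\varepsilon_t$ by $\bar h_t-h_t$ for $|t|\le n$, and shifting $\varepsilon_0$ further by $\sum_{j>n}F_\sigma^j(\bar h_{-j}-h_{-j})$. By Lemma 5.4(ii), this last vector has expected norm at most $n^Ce^{-m/(2d)}=o(1)$. As $\Sigma_\sigma\succeq I/2$, a shift changes the Gaussian law by at most a constant times its Euclidean norm. $\square$

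The amplitudes of the oscillators are random and observed, and a prior cannot depend on them. Their fluctuations could therefore reveal how much noise the oscillators contribute. The last lemma prevents this by randomizing the levels.

**Lemma 5.7.** *Let $G$ be the average of $R$ independent standard exponential variables. There are laws $\pi_0,\pi_1$ for $(\tau,\lambda)\in[1,3]\times(0,4]$ with the following property. If $(\tau,\lambda)\sim\pi_\sigma$ independently of $G$, the laws of $(\tau G,\ \lambda\tau G+1-\sigma)$ for $\sigma=0,1$ are within $Ce^{-cL}$ in total variation.*

*Proof.* Let $\varphi(y)$ be the probability density proportional to $(1+y^2)^{-L}$. For real $y$ and $\lambda>0$, put
$$q(y,\lambda)=e^{2y}\varphi(e^y-2)\,\varphi(\lambda e^y-2-\sigma).$$
Under $q$, the pair $(e^y,\lambda e^y+1-\sigma)$ has density $\varphi(\cdot-2)\varphi(\cdot-3)$, apart from missing mass $O(e^{-cL})$. So it suffices to give $(\log\tau+\log G,\lambda)$ a law within $Ce^{-cL}$ of $q$. We deconvolve by a truncated Neumann series (van Cittert's iteration).

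For $y>0$, $y_0\in\{2,3\}$ and complex $|z|\le1$,
$$|(ye^z-y_0)^2-(y-y_0)^2|\le C|z|\,(1+(y-y_0)^2).$$
Thus $z\mapsto q(y+z,\lambda)$ is analytic, and bounded by $2q(y,\lambda)$, on $|z|\le c/L$. Cauchy's estimate gives $|\partial_y^jq|\le2j!\,(CL)^jq$.

The event $|\log G|>L^{-5/2}$ has probability at most $2e^{-cL}$. Let $\mathcal T$ be convolution in $y$ with the law of $\log G$ conditioned on the complement. Then $(I-\mathcal T)^jq$ is an average of $j$-th differences with steps at most $L^{-5/2}$. So for $1\le j\le L$ and large $n$,
$$|(I-\mathcal T)^jq|\le4\,(CjL^{-3/2})^jq\le4^{-j}q.$$
The function $\tilde q=\sum_{j=0}^{L-1}(I-\mathcal T)^jq$ therefore lies between $2q/3$ and $4q/3$, and $|\mathcal T\tilde q-q|\le4^{-L}q$.

Restrict $\tilde q$ to $\{|e^y-2|\le1,\ |\lambda e^y-2-\sigma|\le1\}$ and normalize. This changes it by $O(e^{-cL})$ in $L^1$. Take the result as the density of $(\log\tau,\lambda)$. $\square$

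### 5.1 Proof of Theorem 4.1

By (3.1), $\|\psi_h\Sigma\|_{[\alpha]}\le C$ and $\|\Phi_{h,l}\|_{[\alpha]}\le C\rho^l$ for $h\le r$. Also $|v|_1\le C\sqrt{k_n}$. Hence, for large $B$, (2.2) gives
$$Yv=Z\theta^v+u+\varrho,\qquad \theta^v\in\mathcal D.$$
Here $\varrho$ collects the regressors outside $\mathcal N$. Their coefficients have $\ell_1$ norm at most $C\sqrt{k_n}\,n^{-\alpha-3}$. So $E|\varrho|^2\le Cn^{-3}$, and by (5.1), $|\varrho|\le C/n$ with probability at least $1-e^{-x}$.

Bernstein's inequality on each residue class modulo $r+1$ gives
$$\big||u|^2/n'-v'V_Hv\big|\le C\sqrt{x/n}$$
with probability at least $1-Ce^{-x}$. Moreover,
$$|u|^2-\sup_{\Delta\in2\mathcal D}\Omega(Z\Delta)\le\min_{\theta\in\mathcal D}|u-Z(\theta-\theta^v)|^2\le|u|^2.$$
Adding $\varrho$ changes this minimum by at most $2|u||\varrho|+|\varrho|^2\le C$. Lemma 5.2 therefore yields
$$|\hat c(v)-v'V_Hv|\le C\Big(\sqrt{\frac xn}+\frac{m_n\log^2n}n+\frac{k_n\kappa\log n}{m_n^{2\alpha+1}}\Big)\le C\Big(\delta_n+\sqrt{\frac{\log p}n}\Big).$$
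The last step uses $k_n/n\le2\delta_n^2$ and $1/\gamma=2\alpha+2+1/\alpha$. For large $C_1$, this bound holds for all windows and net points with probability at least $1-(np)^{-1}$.

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So $\|\hat V_H-V_H\|_2\le4\max_v|\hat c(v)-v'V_Hv|$. Entries outside the three block diagonals have $|i-j|>k_n$. Thus
$$\|\hat C_h-\psi_h\Sigma\|_2\le3\max_H\|\hat V_H-V_H\|_2+Ck_n^{-\alpha}\le C\Big(\delta_n+\sqrt{\frac{\log p}n}\Big).$$
For small $c$ this implies $\|\hat C_0^{-1}\|_2\le2C_0$. The bounds for $\hat\psi_h$, and then inductively for $\hat A_h$, follow. $\square$

### 5.2 Proof of Theorem 4.2

We use Fano's lemma, the Varshamov–Gilbert bound and the method of two mixtures, as in Chapter 2 of [Tsybakov, 2009]. Using random regression coefficients to imitate noise is a familiar device for independent data; see, for example, [Verzelen, 2012].

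**Proof of (i).** Let $u,v$ be unit vectors with disjoint supports, and let $0<t\le1/2$. Consider $(A,\Sigma)=(tuv',I)$ or $(0,I+t(uv'+vu'))$. Both are causal, with marginal variances at most $2$. Their Kullback–Leibler divergence from standard white noise is at most $nt^2$.

First take $\ell=\lceil n^{1/(2\alpha+1)}\rceil$, $t=cn^{-\alpha/(2\alpha+1)}$ and $v=\ell^{-1/2}\sum_{i\le\ell}e_i$. Let $u$ range over $2^{\ell/8}$ vectors with entries $\pm\ell^{-1/2}$ on the next $\ell$ coordinates, at mutual distance at least $1/2$. Next take $t=c\sqrt{n^{-1}\log p}$ and $(u,v)=(e_{2i},e_{2i-1})$, $i\le p/2$. For small $c$, all these models lie in $\mathcal V_0(\alpha,\kappa)$. Fano's lemma for the two families gives (i).

**Proof of (ii).**

*The priors.* Let $\omega_j=\pi j/n$ for $-n<j\le n$. Put $\mathcal J=\{j:|\omega_j|<4w\}$ and $M=2R|\mathcal J|$. Then $|\mathcal J|\asymp m$ and, by Lemma 5.3, $kd\le M\lesssim m$. In particular $M=o(m_0)$.

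Under hypothesis $\sigma\in\{0,1\}$, draw independently for $j\in\mathcal J$
$$(\tau_j,\lambda_j)\sim\pi_\sigma,\qquad \theta_j\sim CN\Big(0,\frac{4\lambda_j}{R\kappa}I_R\Big),$$
where $CN$ is the circular complex normal law. For each $j$, take $R$ independent oscillators of frequency $\omega_j$ and level $\tau_j$. Let $z_{j,t}\in\mathbb C^R$ collect their first coordinates, and let $\xi_j\in\mathbb C^R$ collect their averages at time $0$. Define
$$h_t=n^{-1/2}\operatorname{Re}\sum_{j\in\mathcal J}(e^{\mathrm i\omega_j}I-F_\sigma)\,g(\omega_j)\,\theta_j^*z_{j,t-1}.$$

Let $\iota=k^{-1/2}(1,\dots,1)'\in\mathbb R^k$. The first $kd$ coordinates $X_t^\circ$ of the process follow
$$X_t^\circ=\big[I_k\otimes F_0+\iota\iota'\otimes(F_\sigma-F_0)\big]X_{t-1}^\circ+\iota\otimes h_t+\varepsilon_t^\circ,$$
where $\varepsilon_t^\circ\sim N(0,I+\iota\iota'\otimes(\Sigma_\sigma-I))$ is independent of the oscillators. Next come $K$ layers of $M$ real coordinates. Layer $i$ holds the $i$-th coordinates of all the oscillators, with real and imaginary parts adjacent. This uses at most $2KM\le n^2$ coordinates. The rest are independent standard white noise.

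This is a Gaussian IVAR(1) process. Its parameter matrix is block triangular with causal diagonal blocks, so it is causal. By Lemma 5.4(i), the matrices $A$ under different hypotheses are at distance $\gtrsim w$, and so are the matrices $\Sigma$.

*Membership of the class.* With prior probability $1-o(1)$, all $|\theta_j|^2\le32/\kappa$. On this event the parts of $A$ have the following $[\alpha]$ norms, by Lemmas 5.3 and 5.4.

* The matrix $I_k\otimes F_0$ and the rotations $e^{\mathrm i\omega_j}$ together form a tridiagonal matrix of norm at most $2$.
* The matrix $\iota\iota'\otimes(F_\sigma-F_0)$ has norm $\lesssim wk^\alpha\lesssim m/m_0$. The same is true of $\Sigma-I$.
* Each $\Pi_l$ has absolute row sums at most $2$, and links coordinates at distance less than $2^lM$. So the terms $\mathcal L$ have norm at most $Cc_0\le1/2$.
* The terms in $\varsigma$ have norm at most $C(KM)^\alpha/\kappa=o(1)$.
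* The block producing $\iota\otimes h_t$ has entries at most $C(kn\kappa)^{-1/2}$, and lies in the first $2M$ rows and columns. Its norm is at most $CM^{1+\alpha}(kn\kappa)^{-1/2}\le C(M/m_0)^{1+\alpha}=o(1)$.

So criteria (i) and (ii) hold. By Lemma 5.5, the oscillator coordinates have variance at most $\kappa$. By independence over $j$, $E|h_t|^2\le Cw$. Lemma 5.4(ii) then bounds the variances of the coordinates of $X_t^\circ$ by
$$C\max_\sigma\Big\{\sum_j\|F_\sigma^j\|_2^2+w\Big(\sum_j\|F_\sigma^j\|_2\Big)^2\Big\}\lesssim\frac{4^a}w\le4n^{1+\nu}.$$
Since $\kappa\ge n^{1+2\nu}$, the process belongs to $\mathcal V_0(\alpha,\kappa)$.

*Comparison of the mixtures.* We show that the two mixture laws of the sample are at total variation distance $o(1)$. Rotate the $k$ blocks of $X^\circ$ by an orthogonal matrix with first row $\iota'$. The first block becomes
$$W_t^\sigma+\sum_{j\ge0}F_\sigma^jh_{t-j}.$$
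The other blocks are independent of it and of the oscillators, and their law does not depend on $\sigma$. We discard them, and we reveal $\xi=(\xi_j)$ to the statistician. For complex numbers $y_j$, write
$$S_t(y)=n^{-1/2}\operatorname{Re}\sum_jg(\omega_j)\,y_j\,e^{\mathrm i\omega_jt}.$$

*Step 1.* Define $\bar h_t$ by replacing $z_{j,t-1}$ with $e^{\mathrm i\omega_j(t-1)}\xi_j$ in $h_t$. By independence over $j$ and Lemma 5.5,
$$\sum_{|t|\le n}E|h_t-\bar h_t|^2\lesssim\frac{mn}{K\kappa}\le\frac m{m_0}.$$
By Lemma 5.6, the replacement costs $o(1)$. The first block is now $W^\sigma+S(y)$, where $y_j=\theta_j^*\xi_j$ for $j\in\mathcal J$ and $y_j=0$ otherwise.

*Step 2.* Keeping $\xi$ fixed, replace $\varsigma$ by $0$ in the recursion for $\zeta_1,\dots,\zeta_n$ of every oscillator. By (5.4), the Kullback–Leibler cost per oscillator is
$$n\varsigma^2E|\zeta_0|^2K/2\le8n/(K\kappa).$$
The total is $\lesssim m/m_0$. The oscillator paths are now generated from $\xi$ by a kernel that involves neither $\sigma$ nor the random parameters. It remains to compare the laws of $(\xi,W^\sigma+S(y))$.

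*Step 3.* Let $\tilde y_j$, $-n<j\le n$, be independent $CN(0,1)$, independent of everything else. Let $\Gamma_h^\sigma$ be the autocovariances of $W^\sigma$. Since $gg^*=f_0-f_1$,
$$\operatorname{Cov}\big(S_{t+h}(\tilde y),S_t(\tilde y)\big)=\frac1{2n}\sum_j(f_0-f_1)(\omega_j)\,e^{\mathrm ih\omega_j}=\sum_{l\in\mathbb Z}\big(\Gamma_{h+2nl}^0-\Gamma_{h+2nl}^1\big).$$
For $|h|<n$, the terms with $l\ne0$ total at most $n^Ce^{-m/(2d)}$, by Lemma 5.4(ii). So on $1\le t\le n$, the covariance matrices of $W^0$ and $W^1+S(\tilde y)$ differ by $o(1)$ in Frobenius norm. The former is at least $I/9$, because $\|F_0\|_2\le2$. These Gaussian laws are therefore at distance $o(1)$.

Now delete the frequencies outside $\mathcal J$ from $S(\tilde y)$. They are the response of the system $F_1$ to an input with second moment at most $n^{-1}\sum_{j\notin\mathcal J}\phi(\omega_j)$. By Lemma 5.4(iii),
$$\sum_{j\notin\mathcal J}\phi(\omega_j)\lesssim n4^{-L}+4^{-a}m\lesssim n^{-\nu}.$$
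By Lemma 5.6, the deletion costs $o(1)$. Thus, under hypothesis $0$, we may replace $W^0$ by $W^1$ and add $\tilde y_j$ to $y_j$ for $j\in\mathcal J$.

*Step 4.* Both experiments now have the form $(\xi,W^1+S(y))$. Write $4|\xi_j|^2/(R\kappa)=\tau_jG_j$, where $G_j$ is distributed as in Lemma 5.7. Integrate out $\theta_j$. Given $(\xi,\lambda)$, the $y_j$ are independent, with laws
$$CN(0,\ \lambda_j\tau_jG_j+1-\sigma).$$
The directions $\xi_j/|\xi_j|$ are uniform and independent of $(\tau_j,\lambda_j,G_j)$. So both experiments arise by the same kernel from the independent pairs $(\tau_jG_j,\ \lambda_j\tau_jG_j+1-\sigma)$. By Lemma 5.7, their distance is at most $Cme^{-cL}=o(1)$.

Conditioning the priors on membership of $\mathcal V_0(\alpha,\kappa)$ costs a further $o(1)$. Hence every estimator errs by at least half the separation, with probability at least $1/2-o(1)$, for some member of the class. This proves (ii).

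**Proof of (iii).** It suffices to take $\kappa=n^{2\alpha+1}(\log n)^{C_*}$. Use the same construction with $k=d=1$, $m=m_0=n$, all $2n$ frequencies in $\mathcal J$, and
$$(F_0,\Sigma_0)=(0,1),\qquad (F_1,\Sigma_1)=(\tfrac14,\tfrac12).$$
Here $f_1\le8/9<1=f_0$, so we may take the bounded function $g=\sqrt{f_0-f_1}$.

Let $K$ be the value given by Lemma 5.3 at the variance bound $n^{2\alpha+1}$, namely the least $2^J\ge n^{1-2\alpha}$ with $J\ge0$. Since $M=4Rn\lesssim m_0$, the proof of Lemma 5.5 is unchanged. Lemma 5.6 holds because $|F_\sigma|\le1/4$. The construction uses $1+KM=o(n^2)$ coordinates, and the first coordinate has bounded variance.

Membership of the class and Steps 1 and 2 require only that
$$\frac{M^{1+\alpha}}{\sqrt{n\kappa}},\qquad \frac{(KM)^\alpha}\kappa,\qquad \frac{n^2}{K\kappa}$$
be smaller than a fixed negative power of $\log n$. Each is $\lesssim(\log n)^{-C_*/2}$. In Step 3 no frequency has to be deleted, and Step 4 is unchanged. The mixtures are again at distance $o(1)$, while both $A$ and $\Sigma$ are separated by at least $1/4$. $\square$

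### 5.3 Proof of Theorem 4.3

Part (i) follows from Theorems 4.1 and 4.2(iii). Under the condition in (ii), $\delta_n=n^{-\alpha/(2\alpha+1)}$, so Theorems 4.1 and 4.2(i) apply.

For the upper bound in (iii), note that $\gamma(4\alpha+3)<2$. Use Theorem 4.1 when its hypothesis holds, and otherwise use the estimator $0$, whose error is at most $C_0$. For the lower bound, Theorem 4.2(i) suffices if $w_n\le n^{-\alpha/(2\alpha+1)}$. If $w_n\ge n^{-\gamma_0}$, combine it with Theorem 4.2(ii). For $\alpha\ge1$ these two cases are exhaustive. $\square$
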